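# Truthful Approximation Schemes for Spectrum Auctions with Deadlines over a Fixed Set of Mixing Hidden Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a cognitive radio network sells access to channels that it observes only through faulty sensors and its own transmissions, and it pays for collisions. Serving requests with deadlines optimally is a decision process with exponentially many states, and approximate solutions are in general not truthful. We show that a linear program of polynomial size describes all achievable service probabilities and costs within a factor $1-\epsilon$. Every point of the program, scaled by $1-\epsilon$, is attained by an efficient policy. We assume a fixed number of channels, a hidden Markov chain of fixed size with transition probabilities bounded below, and an operator that may probe and has one cost-free channel. Requests are independent and may overlap arbitrarily. A request with a window of $\lambda$ slots may contain $o(\lambda/\log\lambda)$ packets of bounded length, provided they fit on one channel. For bids submitted in advance, we obtain a truthful-in-expectation auction with $1-\epsilon$ of the optimal welfare. For online bids with known distributions and public arrival slots, we obtain Bayesian truthful auctions within $1-\epsilon$ of the whole optimal tradeoff between welfare and revenue. In both, request sizes are public and bidders cannot overstate their windows. The results extend to arbitrarily large grids of cells with independent channel processes and bounded interference range.

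## I. Introduction

In a cognitive radio network, an operator resells to secondary users (SUs) the spectrum that primary users (PUs) leave idle. At short time scales the operator does not know what it is selling. Channels come and go, sensors err, and a transmission on a busy channel is penalized. The operator would still like an auction that is truthful, computationally efficient, and nearly optimal.

Li, Zheng, Ekici and Shroff [1] formulated this problem for single-slot requests with deadlines and channels that are independent over time. For known requests they gave an optimal dynamic program, whose running time is exponential in the number of overlapping requests. They also gave a greedy online auction that is 1/2-competitive for homogeneous channels. They left three directions open: requests for several chunks, spatial reuse, and correlated channels. In the last of these a transmission also gathers information, so the auction must balance exploration and exploitation.

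Existing tools do not give truthfulness, efficiency and near-optimality together. The online VCG mechanism [2] requires the exact solution of a Markov decision process (MDP). Its sampling version [3] is only approximately truthful and is exponential in the look-ahead depth. The capacity region of deadline traffic has been characterized by a linear program (LP) over an exponential state space [4]. Constant-factor policies are known for access to Markov channels without deadlines [5].

For general Bayesian matching, approximating the best online policy beyond some constant is PSPACE-hard [6], and a truthful 0.678-approximation is given in [7]. Online packing under general correlations can be solved up to a small additive error per period [8], but there the information does not depend on the decisions and bidders are not strategic. Revenue-optimal dynamic auctions with private deadlines have been characterized under regularity conditions or in small cases [9], [10].

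In this paper we approximate the entire set of outcomes that policies can achieve, and we derive the auctions from that description. The channel system is of fixed size and mixes at a fixed rate. The operator may probe and has a cost-free channel, and large requests have long windows. Section II states these conditions as (A1)–(A3). Our contributions under these conditions are as follows.

- We give a polynomial-size LP that approximates the achievable region within $1-\epsilon$ for every request simultaneously, with no bound on overlap, window lengths or valuations. It covers exploration, preemptive and non-preemptive requests, and spatial reuse.
- For bids submitted in advance, we give an auction with $1-\epsilon$ of the optimal welfare. It is truthful in expectation against false valuations and narrowed windows, and the degree of its polynomial running time does not depend on $\epsilon$. To our knowledge, no approximation scheme was known even for the offline problem of [1] with fixed channel statistics and without incentives.
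- For online bids with known independent distributions, public arrival slots, and private valuations and deadlines, we approximate the whole tradeoff between welfare and revenue. These auctions are exactly Bayesian truthful when deadlines cannot be overstated. We also show that exploration can make near-optimal welfare incompatible with non-negative revenue in dominant strategies.

The closest technique is that of Anari et al. [11], who treat small subproblems of laminar Bayesian selection exactly and large ones in expectation. Random shifts and separated scales come from [12], [13]. Scaling an LP optimum to obtain truthfulness is due to Lavi and Swamy [14], and optimizing over interim probabilities follows [15]–[17]. Bernoulli factories were brought to mechanism design in [18]. Our LP imposes a local condition on *every* short interval at once, which makes it monotone in the windows and lets us round it request by request. A synchronization step then joins the local policies although the channel state is hidden.

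Section II presents the model and the main theorem. Section III constructs the LP, and Section IV turns its solutions into policies. Section V treats incentives and revenue, and Section VI concludes.

## II. System Model and Problem Formulation

Time consists of slots $1,\dots,H$. The network has cells and channels, and a *link* is a pair of a cell and a channel. A hidden state $Z_t$ records the PU activity in slot $t$ and what each sensor would report. The sequence $Z_0,Z_1,\dots$ is a finite Markov chain with known initial law and known transition matrices, which may vary with $t$. It is independent of the requests and is not influenced by the operator.

In each slot, after new requests arrive, the operator chooses a sensing action and sees its result. It then activates an admissible set of at most $L$ links. Admissibility may depend on the sensing result, and it expresses both sense-before-use rules and interference. The operator learns which active links succeeded and pays a non-negative cost, for example $Q$ per collision. Doing nothing is free.

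A *move* is a sensing action together with a rule that maps its result to a link set. The *outcome* of a move consists of the sensing result, the successes and the cost. It is a known function of the move and $Z_t$. An active link either carries one packet or is a *probe*, and this choice does not affect the outcome.

There are $N$ SUs. SU $i$ appears in a known slot, where it has either no request or a request whose *type* is drawn from a known finite list. Different SUs are independent. A type $\theta$ has probability $f_\theta>0$ and specifies:

- its SU and cell;
- a window $[a_\theta,d_\theta]\subseteq[1,H]$ of $\lambda_\theta$ slots, beginning in the slot where the SU appears;
- a number $\ell_\theta$ of packets and a packet length $m_\theta$;
- a valuation $w_\theta\ge0$.

An undelivered packet may be sent during its window, on at most one link of its cell per slot. It is delivered after $m_\theta$ consecutive successful slots. A request is *served*, and yields $w_\theta$, when all its packets are delivered. Thus $m_\theta=1$ gives a preemptive request and $\ell_\theta=1$ a non-preemptive one. The *class* of a type is the pair of its cell and packet length, and $M$ is the number of classes. In the *offline* case each SU has a single type, with $f_\theta=1$.

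We make three assumptions.

**(A1) Fixed mixing system.** The numbers of cells, channels, hidden states and sensing actions are constants. Every transition probability is at least a constant $\rho>0$.

**(A2) Free access.** Each cell has a *free move*. This move costs nothing in any state and activates at most one link, which lies in that cell. In at least one state the link is activated and succeeds.

**(A3) Request sizes.** Every type satisfies $m_\theta\le\Delta$, $m_\theta\ell_\theta\le\lambda_\theta$ and $\ell_\theta\le h(\lambda_\theta)$. Here $\Delta$ is a constant and $h$ is a fixed non-decreasing function with $h(\lambda)=o(\lambda/\log\lambda)$.

Assumption (A1) covers any fixed set of Gilbert–Elliott channels with positive transition probabilities and fixed sensing error rates. Assumption (A2) holds if the operator has a channel of its own that is sometimes idle. Section IV-D removes the bound on the number of cells for grid networks, and removes (A2) for the model of [1].

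A *policy* may randomize and may use everything observed so far. Let $x_\theta$ be the probability that it serves the request, given that type $\theta$ occurs. The *achievable region* $\mathcal A$ is the set of pairs $(x,\kappa)$ such that some policy has service probabilities $x$ and expected cost at most $\kappa$. The welfare maximization problem is

$$\text{Problem (W):}\qquad \mathrm{OPT}=\max_{(x,\kappa)\in\mathcal A}\ \sum_\theta f_\theta w_\theta x_\theta-\kappa .$$

To *mute* a request is to send probes in place of its packets while the policy otherwise proceeds unchanged. Muting affects neither the cost nor the other requests.

There are three difficulties. The set of pending requests has exponentially many values. What the operator knows about the channels depends on its earlier moves. Finally, truthfulness requires exact control of every service probability. Our main result addresses all three.

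**Theorem II.1.** *Assume (A1)–(A3) and fix a rational $\epsilon\in(0,1)$. One can construct in polynomial time an LP whose projection $\mathcal P$ on $(x,\kappa)$ satisfies*

$$(1-\epsilon)\,\mathcal P\ \subseteq\ \mathcal A\ \subseteq\ \mathcal P .$$

*For any given $(x,\kappa)\in\mathcal P$, a policy running in expected polynomial time serves each type $\theta$ with probability exactly $(1-\epsilon)x_\theta$, at expected cost at most $(1-\epsilon)\kappa$.*

All data are rational. Running times are polynomial in $H$ and the input length. Unless stated otherwise, the degree may depend on $\epsilon$ and on the constants in (A1)–(A3).

## III. A Local Linear Program

In this section we define $\mathcal P$, show that it contains $\mathcal A$, and show that it has a polynomial description. The constants $G$ and $K$ are chosen in Section IV.

### A. Local policies

A *frame* is an interval $F\subseteq[1,H]$ of at most $K$ slots. If $F$ begins in slot $u>1$, its first $G$ slots (all of them, if there are fewer) form its *guard*, and the rest form its *core* $F^\circ$. If $u=1$, then $F^\circ=F$. A type is *local* to $F$ if its window lies in $F^\circ$.

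A *local policy* acts only during $F$. It is told $Z_{u-1}$ if $u>1$, and it sees the SUs that appear during $F$. It may send packets of local requests. In place of all other requests it has $L$ *tokens* of each class, which it may send in the core as if they were packets. A token of length $m$ *completes* whenever it has collected $m$ consecutive successful slots since its previous completion, or since the start of the core.

The *profile* of a local policy is the triple $(\xi,v,\gamma)$, where:

- $\xi_\theta$ is the probability of serving the local type $\theta$, given that it occurs;
- $v_\tau$ is the expected number of completions by tokens of class $\tau$;
- $\gamma_t$ is the expected cost in slot $t$.

We will use the following *relabeling rule*, which replaces any collection of packets and tokens of one class by $L$ tokens. An object sent in two consecutive slots keeps its token. Every other object sent takes a token that is unused in that slot. Each delivery or completion whose $m$ slots lie in the core then becomes a run of $m$ successes of a single token, and the runs of one token are disjoint. Counting completions from left to right finds a largest family of disjoint runs. Hence relabeling loses none of these deliveries or completions.

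### B. The relaxation

The variables are $x_\theta$, $\kappa$, a cost $\kappa_t$ for each slot, and numbers $y_{\theta t}\ge0$ that vanish unless $a_\theta\le t\le d_\theta-m_\theta+1$. The global constraints are

$$0\le x_\theta\le1,\qquad \sum_t y_{\theta t}=\ell_\theta x_\theta\qquad\text{for all }\theta, \tag{1}$$

$$\sum_\theta f_\theta y_{\theta t}\le L\quad\text{for all }t,\qquad\quad \sum_t\kappa_t\le\kappa. \tag{2}$$

In addition, *every* frame $F$ must have a local policy whose profile satisfies

$$
\begin{aligned}
\xi_\theta&\ge x_\theta &&\text{for all local }\theta,\\
v_\tau&\ge\sum_{\theta\in\tau\text{ not local}}\ \sum_{t:\,[t,\,t+m_\theta-1]\subseteq F^\circ} f_\theta y_{\theta t} &&\text{for all classes }\tau,\\
\gamma_t&\le\kappa_t &&\text{for all }t\in F.
\end{aligned}\tag{3}
$$

Let $\mathcal P$ be the set of pairs $(x,\kappa)$ for which (1)–(3) can be satisfied.

**Proposition III.1.** $\mathcal A\subseteq\mathcal P$.

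*Proof.* Take a policy and let $\kappa_t$ be its expected cost in slot $t$. Given that $\theta$ occurs, let $y_{\theta t}$ be the expected number of its packets whose delivering run starts in slot $t$, counted only when the request is served. Then (1) and (2) hold.

Consider a frame that begins in slot $u>1$. Given $Z_{u-1}$, the history before $u$ is independent of later states and arrivals. A local policy can therefore sample this history privately and continue as the given policy would. If $u=1$, there is nothing to sample. The local policy replaces non-local packets by probes in the guard and relabels them as tokens in the core. Its profile satisfies (3). ∎

### C. Polynomial size

**Proposition III.2.** *Under (A1) and (A3), condition (3) can be written with polynomially many variables and linear constraints. Any solution yields a polynomial-time local policy that satisfies (3).*

*Proof.* The *shape* of a local type consists of its window, class and number of packets. A frame has a constant number of shapes, and all requests of one shape arrive in the same slot.

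A *list policy* examines the SUs of each slot one at a time, and keeps at most $LK$ requests of each shape. It sends packets only of requests on its list. Its state consists of its position in this process, the state $Z_{u-1}$ if it was told one, its list, and its transmissions and observations in $F$. This state contains a constant number of types, so it has polynomially many values. The state and the next action determine the law of the next state.

List policies are thus the policies of a finite-horizon MDP of polynomial size. Their profiles are linear images of its state-action frequencies. These frequencies are described by flow conservation, and every solution defines a randomized policy [19].

It remains to show that list policies suffice in (3). By the separating hyperplane theorem, it is enough to show that a list policy is optimal among all local policies for each linear objective with non-negative weights on $\xi$ and $v$ and non-positive weights on $\gamma$. Such an objective assigns a reward $r_\theta\ge0$ to serving $\theta$. Fix an optimal deterministic local policy and one shape. Rank the requests of that shape by reward, and call a request *new* until one of its packets is sent.

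We claim that a continuation which starts at most $n$ new requests on every path can be made to start only requests among the $n$ best new ones. The change only renames requests and does not lower the reward.

The claim is trivial for $n=0$. For $n>0$, consider any point at which the continuation starts its first new request $j$, ordering simultaneous starts arbitrarily. By induction, the later starts can be confined to the $n-1$ best new requests other than $j$. If $j$ is among the $n$ best, we are done. Otherwise the $n$-th best is never started after this point, and it can take the place of $j$. This proves the claim.

At most $LK$ requests are started in a frame. Applying the claim to each shape, we may restrict the policy to the $LK$ best requests of each shape. These can be maintained as the SUs are examined. In the restricted problem, rewards and transitions depend only on the state of a list policy. Hence some list policy is optimal. ∎

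## IV. Online Algorithm

In this section we turn a point of $\mathcal P$ into a policy, assuming (A1)–(A3). Local policies serve the requests with short windows. Their tokens carry the packets of requests with long windows, in order of deadline. We first prove two lemmas and then state the algorithm.

### A. Executing a local policy

A local policy expects to be told $Z_{u-1}$, which the operator does not know. The guard is used to make up for this.

**Lemma IV.1.** *For every $\eta\in(0,1)$ there is a guard length $G$ with the following property. The operator can execute any local policy so that, given everything that happened before the frame:*

1. *each local type $\theta$ is served with probability at least $(1-\eta)\xi_\theta$;*
2. *the tokens of class $\tau$ have at least $(1-\eta)v_\tau$ completions in expectation;*
3. *the expected cost of slot $t$ is at most $(1+\eta)\gamma_t$ in the core and $(1+\eta)\gamma_t/\rho$ in the guard.*

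*Proof.* If $u=1$, run the policy directly. If the core is empty, do nothing. For the other frames, choose $g$ and then $n_0$ such that

$$(1-\rho)^g/\rho\le\eta/2,\qquad (1-\rho^g)^{n_0}\le\eta/2 .$$

Put $G=gn_0$ and divide the guard into $n_0$ rounds of $g$ slots.

The operator simulates an independent copy of the hidden chain and tells the policy the simulated state of slot $u-1$. It feeds the policy the real arrivals and the simulated outcomes. It also plays each move of the policy on the real channels, with probes.

If the real and simulated outcomes agree throughout a round, the execution *locks*. From then on the policy is fed the real outcomes, and its packets and tokens are really sent. If no round locks, the operator does nothing in the core and the policy continues in simulation.

Fix the real past, the arrivals in $F$, the simulated initial state and the coins of the policy. A sequence $\omega$ of outcomes for $F$ then determines all moves. Let $\mu(\omega)$ be its probability under the simulated chain alone. Since all transitions are positive, we need only consider $\mu(\omega)>0$.

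Let $\beta_r(\omega)$ be the probability that the real chain, under the moves of $\omega$, first agrees with $\omega$ for a whole round in round $r$. In each round some sequence of $g$ states produces the required outcomes, and the real chain follows it with conditional probability at least $\rho^g$. Hence

$$\sum_r\beta_r(\omega)\ge1-\eta/2. \tag{4}$$

We next use the standard forgetting argument for hidden Markov chains [20]. Conditioned on the outcomes of round $r$, the states in that round form a Markov chain with transitions

$$\frac{P(z,z')\phi(z')}{\sum_{z''}P(z,z'')\phi(z'')}\ \ge\ \rho\,\frac{\phi(z')}{\sum_{z''}\phi(z'')} .$$

Here $P$ is the transition matrix, and $\phi(z')$ is the probability of the current and remaining outcomes of the round given the current state $z'$. These transitions do not depend on the law of the state before the round.

The real and simulated conditional laws can therefore be coupled with probability at least $\rho$ in each step. At the end of the round they are within total variation $(1-\rho)^g$. One slot later, both give every state probability at least $\rho$, so their ratio lies in $[1-\eta/2,1+\eta/2]$. The same bounds hold for the ratio of the probabilities of the rest of $\omega$.

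The two chains are independent. Thus the probability of locking in round $r$ and feeding $\omega$ lies between $(1-\eta/2)\beta_r(\omega)\mu(\omega)$ and $(1+\eta/2)\beta_r(\omega)\mu(\omega)$. The probability of never locking and feeding $\omega$ is $(1-\sum_r\beta_r(\omega))\mu(\omega)$. With (4), we obtain

$$\Pr(\text{lock and feed }\omega)\ge(1-\eta)\mu(\omega),\qquad \Pr(\text{feed }\omega)\le(1+\eta)\mu(\omega).$$

Averaging over the arrivals, the simulated initial state and the coins proves parts 1 and 2 and the bound for the core.

For a guard slot $t$, let $\bar c_t$ be the largest cost of the chosen move over all states. Every state has conditional probability at least $\rho$, so $\gamma_t\ge\rho\,\mathbb E_\mu[\bar c_t]$. The real expected cost is at most $(1+\eta)\mathbb E_\mu[\bar c_t]$. ∎

### B. Serving long requests

Cut time into *periods* of $k$ slots. Let $y$ satisfy (1) and (2), and let $0\le y'\le y$ be supported on types of one class. For a period $b$ put

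$$V_b=\sum_\theta f_\theta\sum_{t\in b}y'_{\theta t}\ \le\ Lk .$$

*Admit* each request of type $\theta$ independently with probability $\sum_t y'_{\theta t}/\ell_\theta$. An admitted request is *eligible* in the periods contained in $(a_\theta,d_\theta]$. The *queue* of a period lists the undelivered packets of its eligible requests in order of deadline.

**Lemma IV.2.** *For all $k$ and $\sigma,\delta>0$ there is an integer $\Lambda\ge3k$ with the following property. Suppose that $y'$ is supported on types with $\lambda_\theta\ge\Lambda$. Suppose also that each period $b\subseteq[2,H]$ delivers the first $S_b$ packets of its queue, or all of them if there are fewer. Here $S_b\in[0,Lk]$ is determined by the end of $b$ and satisfies*

$$\mathbb E[S_b\mid\text{everything before }b]\ge V_b+\sigma k .$$

*Then each request, given its type and its admission, is served with probability at least $1-\delta$.*

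*Proof.* Condition on the type and admission of one request, and let $e$ be its last eligible period. Call a packet *urgent* if the last eligible period of its request is at most $e$. Urgent packets come first in every queue.

Suppose the request is not served. Let $I$ be the maximal run of periods ending at $e$ in each of which some urgent packet of the queue remains undelivered. This run contains all eligible periods of our request, so $n=|I|\ge\Lambda/k-2$.

Each $b\in I$ delivers at least $S_b$ urgent packets. By maximality, no urgent packet is left over from the period before $I$. Hence

$$D_I\ge\sum_{b\in I}S_b, \tag{5}$$

where $D_I$ counts the packets of admitted requests whose eligible periods all lie in $I$.

We bound the probability of (5) for a fixed $I$. A request counted in $D_I$ has its window within $I$ and the two adjacent periods. It therefore has at most $h_n=h((n+2)k)=o(n/\log n)$ packets. The other SUs contribute independent terms to $D_I$, with total mean at most $\sum_{b\in I}V_b+2Lk=O(n)$ and total variance $O(nh_n)$. By Bernstein's inequality,

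$$D_I\le\sum_{b\in I}V_b+2Lk+h_n+\sigma kn/4$$

except with probability $\exp(-\Omega(n/h_n))$.

Our conditioning can affect the hypothesis on $S_b$ only in the period in which the request arrives. By Azuma's inequality,

$$\sum_{b\in I}S_b\ge\sum_{b\in I}V_b+\sigma kn-(L+\sigma)k-\sigma kn/4$$

except with probability $\exp(-\Omega(n))$.

For all sufficiently large $n$, these two bounds contradict (5), and each fails with probability at most $n^{-2}$. There is at most one interval $I$ for each $n$. Summing over $n\ge\Lambda/k-2$ gives at most $\delta$ when $\Lambda$ is large. ∎

### C. The algorithm

Let $\delta\le1/8$ be the reciprocal of an integer, and put

$$\sigma=\frac{\delta\rho^\Delta}{3M\Delta},\qquad \eta=\frac{\sigma}{L}.$$

Take $G$ from Lemma IV.1. Let $k_1$ be a multiple of $M\Delta/\delta$ so large that

$$G+\Delta\le\delta\rho k_1,\qquad \Pr\Big(\mathrm{Bin}\big(\tfrac{\delta k_1}{M\Delta},\rho^\Delta\big)<L\Big)\le\eta. \tag{6}$$

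For $j=1,\dots,1/\delta$, let $\Lambda_j$ be the constant of Lemma IV.2 for $(k_j,\sigma,\delta)$, and let $k_{j+1}$ be a multiple of $k_1$ with $\delta k_{j+1}\ge\Lambda_j$. Finally put $K=k_{1/\delta}$.

---

**Algorithm IV.1: Rounding a solution of (1)–(3)**

*Preparation*

1. Draw $j$ uniformly from $\{1,\dots,1/\delta\}$ and put $k=k_j$. Cut time into periods of $k$ slots with a uniformly random offset.
2. The first $(1-\delta)k$ slots of a period form its frame, and the others form its *reserve*. Both are clipped to $[1,H]$.
3. Call $\theta$ *long* if $\lambda_\theta\ge\Lambda_j$. Put $y'_{\theta t}=y_{\theta t}$ if $\theta$ is long and $[t,t+m_\theta-1]$ lies in the core of one of these frames. Otherwise put $y'_{\theta t}=0$.

*In real time*

4. Admit long requests according to $y'$, and form one queue per class in each period.
5. In each frame, execute its local policy by Lemma IV.1. The tokens of a class initially carry the first $L$ packets of its queue. A token keeps its packet until it completes, and then takes the next packet of the queue. A token without a packet is a probe.
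6. Divide each reserve into stretches of $\Delta$ slots, shared equally among the classes. In each stretch, use the free move to send the first undelivered packet of that class's queue. Fill unused slots with probes by the same move.

---

**Proposition IV.1.** *For $(x,\kappa)\in\mathcal P$, Algorithm IV.1 with suitable muting runs in expected polynomial time and has expected cost at most $(1+3\delta)\kappa$. Its service probabilities are at least $(1-5\delta)x_\theta$ and can be computed exactly in polynomial time.*

*Proof.* *Cost.* Reserves are free. By (6), a given slot lies in a guard with probability at most $G/k\le\delta\rho$. Lemma IV.1 bounds the total expected cost by $(1+\eta)(1+\delta)\sum_t\kappa_t\le(1+3\delta)\kappa$.

*Short types.* Fix $j$ and suppose $\lambda_\theta\le\delta k$. The window fails to lie in a core with probability at most $\delta+(G+\lambda_\theta)/k\le3\delta$. By (3) and Lemma IV.1, the type is served with probability at least $(1-4\delta)x_\theta$.

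*Long types.* Fix $j$, the offset, a class and a period $b\subseteq[2,H]$, and condition on everything before $b$. Let $S$ be the number of token completions in the class. Long types are not local, so (3) and Lemma IV.1 give

$$\mathbb E S\ge(1-\eta)V_b\ge V_b-\sigma k .$$

Let $S'$ count the stretches of this class in which all $\Delta$ slots succeed. Each does so with conditional probability at least $\rho^\Delta$. Thus $\mathbb E S'\ge3\sigma k$, and $\Pr(S'<L)\le\eta$ by (6).

At the end of the frame, the tokens have taken the first $S+L$ packets of the queue, or all of it. At most $L$ of these packets are undelivered. If $S'\ge L$, the period therefore delivers the first $S+S'$ packets, or all of them. Put $S_b=(S+S')\mathbf 1[S'\ge L]$. Since $S+S'\le Lk$,

$$\mathbb E S_b\ge(V_b-\sigma k)+3\sigma k-\eta Lk=V_b+\sigma k .$$

By Lemma IV.2, an admitted request of type $\theta$ is served with some probability $\pi_\theta\ge1-\delta$.

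We do not compute $\pi_\theta$. We can, however, flip a coin of bias $p=1-\pi_\theta$ by simulating the whole algorithm with this $j$ and offset, and with $\theta$ present and admitted. We use Huber's Bernoulli factory [21]: given $C>1$ and a coin of unknown bias $p$ with $Cp\le1/2$, it produces a coin of bias exactly $Cp$ from $O(C)$ flips in expectation.

Take $C=1/(2\delta)$. Draw an integer $R\ge0$ with $\Pr(R=r)=(1-2\delta)(2\delta)^r$, and mute the request unless $R$ independent coins of bias $Cp$ all show heads. The request stays unmuted with probability

$$(1-2\delta)\sum_{r\ge0}p^r=\frac{1-2\delta}{\pi_\theta}.$$

Its service probability is therefore exactly $(1-2\delta)\sum_t y'_{\theta t}/\ell_\theta$.

Over the random offset, each $y_{\theta t}$ is discarded in step 3 with probability at most $\delta+(G+\Delta)/k\le2\delta$. By (1), a long type is served with probability at least $(1-4\delta)x_\theta$.

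*Choice of scale.* The intervals $(\delta k_j,\Lambda_j)$ are disjoint. Each type is thus short or long for all but at most one value of $j$. This gives the bound $(1-5\delta)x_\theta$.

*Exact values.* There are constantly many choices of $j$ and the offset. For each choice we have a formula for the long types. The service probability of a local type follows from a forward recursion through its frame. The recursion tracks the state of the list policy, the real and simulated hidden states, and the progress of locking, so it has polynomially many states. No other type is served. ∎

Proposition IV.1 lowers the service probabilities but raises the cost. This could erase a small net welfare. The free move repairs it.

**Lemma IV.3.** *There is a constant $c\in(0,1]$, depending only on the constants in (A1)–(A3), such that $(cx,0)\in\mathcal A$ whenever (1) and (2) hold.*

*Proof.* Put $\sigma_0=\rho^\Delta/(2\Delta)$, and let $\Lambda_0$ be the constant of Lemma IV.2 for $(\Delta,\sigma_0,1/2)$.

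Fix a class. Let $y'=(\sigma_0/L)y$ on its types with $\lambda_\theta\ge\Lambda_0$, and let $y'=0$ elsewhere. In each period of $\Delta$ slots, send the first packet of the queue by the free move. All $\Delta$ slots succeed with conditional probability at least $\rho^\Delta\ge V_b+\sigma_0\Delta$. By Lemma IV.2, these types are served with probability at least $\sigma_0x_\theta/(2L)$.

One further policy handles all types with $\lambda_\theta<\Lambda_0$. It admits each such request with probability $x_\theta/(4L\Lambda_0)$. If no other request was admitted in $(a_\theta-\Lambda_0,a_\theta]$, it sends the packets one after another by the free move. They fit in the window by (A3), and no two such transmissions overlap.

The competing types have their windows in an interval of $2\Lambda_0$ slots. By (1) and (2), their total $f_\theta x_\theta$ is at most $2L\Lambda_0$. An admitted request is thus sent with probability at least $1/2$, and it then succeeds with probability at least $\rho^{\Lambda_0}$.

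Choose one of these $M+1$ policies uniformly. Every type is served with probability at least $cx_\theta$ for a constant $c$, and muting gives equality. ∎

*Proof of Theorem II.1.* Choose $\delta\le\epsilon c/8$. Propositions III.1 and III.2 give the LP and the inclusion $\mathcal A\subseteq\mathcal P$.

Let $(x,\kappa)\in\mathcal P$ and put $q=(1-\epsilon)/(1+3\delta)$. By Lemma IV.3, $(cx,0)\in\mathcal P$. By convexity,

$$\big((q+(1-q)c)\,x,\ q\kappa\big)\in\mathcal P .$$

Solve the LP for the remaining variables of this point and apply Proposition IV.1. The expected cost is at most $(1-\epsilon)\kappa$. Since $1-\epsilon-3\delta\le q\le1-\epsilon$, type $\theta$ is served with a known probability of at least

$$(1-5\delta)\big(q+(1-q)c\big)x_\theta\ge(1-\epsilon+\epsilon c-8\delta)x_\theta\ge(1-\epsilon)x_\theta .$$

A final independent muting makes this probability exactly $(1-\epsilon)x_\theta$. ∎

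### D. Discussion

We now give three extensions. In a *grid network*, the cells are any finite set of points of $\mathbb Z^2$. Each cell has its own system satisfying (A1) and (A2) with common constants. The hidden chains of different cells are independent, and costs add over cells. The only coupling is that certain pairs of links, in cells within a constant distance $r$, cannot be active together.

**Proposition IV.2.** *Under (A3), Theorem II.1 holds for grid networks with any number of cells.*

*Proof.* Choose a constant $n$ with $\alpha=(n/(n+r))^2>1-\epsilon$, and define $\epsilon'$ by $\alpha(1-\epsilon')=1-\epsilon$. The cells in any $n\times n$ box $B$ form a system satisfying (A1) and (A2). Let $\mathcal P_B$ be its polyhedron for $\epsilon'$. Introduce a cost $\kappa^s\ge0$ for each cell $s$, and require

$$\sum_s\kappa^s\le\kappa,\qquad \Big(x|_B,\ \sum_{s\in B}\kappa^s\Big)\in\mathcal P_B\quad\text{for every box }B .$$

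Every achievable point satisfies these constraints, because a policy for one box can simulate the other cells privately.

Conversely, tile the plane with boxes separated by gaps of width $r$, using a uniformly random offset. Apply Theorem II.1 in each box, and leave the gaps idle. Different boxes do not interfere, and each cell is covered with probability exactly $\alpha$. Both the service probabilities and the cost bound are scaled by $\alpha(1-\epsilon')$. ∎

**Proposition IV.3.** *Consider the model of [1]: one cell, single-slot requests, and a fixed set of channels with fixed statistics, independent across channels and slots. Theorem II.1 holds for it without (A2) and without probes.*

*Proof.* Let $P_0(k)$ be the probability that channel $k$ is idle given that it is sensed idle, and discard channels that can never succeed. As in [1], put $c_k=Q(1-P_0(k))/P_0(k)$. Charging $c_k$ per success has the same expectation as charging $Q$ per collision.

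Let $c_*=\min_kc_k$. The system that charges $c_k-c_*$ per success satisfies (A1) and (A2), so Theorem II.1 applies to it. Given the sensing result, the result of a probe is independent of everything else. Probes can thus be simulated instead of sent, which does not raise the cost.

Without probes, the true expected cost equals the modified cost plus $c_*\sum_\theta f_\theta x_\theta$. This linear change of coordinates commutes with scaling by $1-\epsilon$. ∎

**Proposition IV.4.** *In the offline case, the degree of the polynomials in Theorem II.1 and Propositions IV.2 and IV.3 is an absolute constant.*

*Proof.* By the proof of Proposition III.2, it suffices to mix deterministic local policies that use a fixed set of at most $LK$ requests of each shape. Give each shape $LK$ numbered places. Such a policy is one of constantly many decision trees on places, together with a matching of places to requests of the same shape.

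Use one variable for the probability of each t, and a fractional matching scaled by that probability. The bipartite matching polytope is integral, so this describes (3) with $O(N)$ variables per frame. The recursion in Proposition IV.1 is then needed only once for each tree and place. The other steps already have fixed degree. ∎

## V. Achieving Incentive Compatibility

In this section we derive auctions from Theorem II.1. The cell, packet length and number of packets of a request are public. As in [1], an SU may misreport its valuation and may narrow its window, but it cannot widen the window. Bids must satisfy (A3). Propositions V.1 and V.2 also hold in the settings of Propositions IV.2 and IV.3.

### A. Incentive Compatibility for SUs

Suppose first that all bids $(\hat a_i,\hat d_i,\hat w_i)$ are submitted in advance. An auction is *truthful in expectation* if, whatever the other bids are, the true bid maximizes each SU's expected utility. The expectation is over the channels and the operator's coins. This is weaker than the sample-path notion used in [1].

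**Lemma V.1.** *In the offline case, widening a window can only enlarge $\mathcal P$. Feasibility is also preserved by deleting a request, and by adding a request with $x_i=0$.*

*Proof.* Widen the window of request $i$, and keep $x$, $y$ and the costs. The only frames that need attention are those in which $i$ was local and no longer is. There the old local policy delivers at least $\ell_ix_i=\sum_ty_{it}$ packets of $i$ in expectation, all within the core. Relabeling these packets together with the tokens of their class supplies the additional completions required by (3).

A deleted request is replaced by probes, and an added request is ignored. The constructions in Propositions IV.2 and IV.3 preserve all three properties. ∎

**Auction 1.**

(i) Maximize $\sum_i\hat w_ix_i-\kappa$ over the polyhedron $\mathcal P$ of the reported windows. Let $(x,\kappa)$ be an optimum and $U$ its value. Let $U_{-i}$ be the optimal value without SU $i$.

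(ii) Run the policy of Theorem II.1 for $(x,\kappa)$.

(iii) Put $p_i=U_{-i}-(U-\hat w_ix_i)$. If SU $i$ is served, charge it $p_i/x_i$.

**Proposition V.1.** *Under (A1)–(A3), Auction 1 is truthful in expectation against false valuations and narrowed windows. Charges are non-negative and never exceed the reported valuation. With true bids, its expected welfare is at least $(1-\epsilon)\mathrm{OPT}$. Its expected running time is a polynomial of absolute degree times a constant that depends on $\epsilon$ and the system.*

*Proof.* Lemma V.1 gives $U-\hat w_ix_i\le U_{-i}\le U$, so $0\le p_i\le\hat w_ix_i$. SU $i$ is served within its reported window with probability exactly $(1-\epsilon)x_i$. Its expected utility is therefore

$$(1-\epsilon)(w_ix_i-p_i)=(1-\epsilon)\Big(w_ix_i+\sum_{i'\ne i}\hat w_{i'}x_{i'}-\kappa-U_{-i}\Big).$$

The term $U_{-i}$ does not depend on its bid. By Lemma V.1, the point $(x,\kappa)$ selected under any permitted bid is feasible for the true window. The true bid maximizes the displayed expression over all such points.

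With true bids, the welfare is at least $(1-\epsilon)U$, and $U\ge\mathrm{OPT}$ because $\mathcal A\subseteq\mathcal P$. The running time follows from Proposition IV.4. ∎

### B. Revenue for the Operator

Now let bids arrive online, with the known independent distributions of Section II. Each SU knows its own type but does not see other bids or the channel history. Write $\theta'\preceq\theta$ if the two types have the same SU and public data and $d_{\theta'}\le d_\theta$. An SU of type $\theta$ may report any $\theta'\preceq\theta$.

Let $p_\theta$ be the expected payment of type $\theta$. We call an auction *Bayesian truthful* if

$$w_\theta x_\theta-p_\theta\ge w_\theta x_{\theta'}-p_{\theta'}\quad(\theta'\preceq\theta),\qquad 0\le p_\theta\le w_\theta x_\theta. \tag{7}$$

Its *revenue* is its expected payments minus its expected cost.

**Proposition V.2.** *Assume (A1)–(A3). Given $(W,R)$ such that some Bayesian truthful online auction has welfare at least $W$ and revenue at least $R$, one can construct such an auction with welfare at least $(1-\epsilon)W$ and revenue at least $(1-\epsilon)R$. It runs in expected polynomial time. Such auctions also attain $1-\epsilon$ of each of the following, separately:*

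1. *the largest revenue of any Bayesian truthful online auction;*
2. *the largest welfare of any such auction with non-negative revenue, while keeping the revenue non-negative;*
3. *the unconstrained optimum $\mathrm{OPT}$.*

*Proof.* Add the variables $p_\theta$ and the constraints (7) to the LP, together with

$$\sum_\theta f_\theta w_\theta x_\theta-\kappa\ge W,\qquad \sum_\theta f_\theta p_\theta-\kappa\ge R .$$

This LP is feasible because $\mathcal A\subseteq\mathcal P$. Implement a solution by Theorem II.1, and charge $p_\theta/x_\theta$ upon service. All service probabilities and expected payments are multiplied by exactly $1-\epsilon$, so (7) still holds. The cost is at most $(1-\epsilon)\kappa$, which gives both bounds. Parts 1 and 2 follow by optimizing the corresponding linear objective.

For part 3, it suffices to find payments satisfying (7) for an optimal policy. We use the online VCG payments of [2]. Fix an SU, and follow the optimal policy until it appears. Let $U(\theta)$ be the expected total welfare when its type is $\theta$ and the continuation is optimal. Let $U_0$ be the same quantity when it has no request.

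A continuation for $\theta'$ is feasible for $\theta$ whenever $\theta'\preceq\theta$, and a request can be ignored or replaced by probes. Hence

$$U(\theta)\ge U(\theta')+(w_\theta-w_{\theta'})x_{\theta'},\qquad U(\theta)-w_\theta x_\theta\le U_0\le U(\theta).$$

The payments $p_\theta=w_\theta x_\theta-U(\theta)+U_0$ therefore satisfy (7). ∎

Auction 1 may run a deficit. With correlated channels this cannot be avoided, because one risky transmission produces information that benefits several SUs. This is the classical obstruction for public goods (see, e.g., [22]).

**Proposition V.3.** *There is a system satisfying (A1)–(A3) in which no auction has all of the following properties on all bids: truthfulness in expectation, non-negative expected utility for truthful SUs, non-negative revenue, and welfare at least $\frac23\mathrm{OPT}$.*

*Proof.* Take one cell and two single-slot requests with windows $\{1\}$ and $\{2\}$. The operator's own channel is idle independently with probability $\zeta$. A second channel is initially idle with probability $1/2$ and changes state with probability $\zeta$. Its sensor is uninformative, and a collision costs $2$. All estimates below hold up to $O(\zeta)$, uniformly over auctions.

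Suppose a policy uses the second channel at least once with probability $s$. Its first use is blind, so $\kappa\ge s$ and $x_1,x_2\le s/2$. Transmitting in slot 1, and again after a success, attains these bounds with $s=1$. Thus $\mathrm{OPT}=\max\{0,(w_1+w_2)/2-1\}$.

At valuations $(0.6,1.5)$ we have $\mathrm{OPT}=0.05$, while the welfare is at most

$$0.6x_1+1.5x_2-2\max(x_1,x_2)\le0.1x_1 .$$

The auction must therefore have $x_1\ge1/3$, with expected payment at most $0.6x_1$.

At valuations $(1.5,1.5)$, SU 1 can then secure utility $0.3$ by bidding $0.6$. By truthfulness, its true bid earns at least as much. The same argument applies to SU 2. Revenue equals welfare minus utilities, so it is at most $0.5-0.6+O(\zeta)$. This is negative for small $\zeta$. ∎

## VI. Conclusion

We have shown that, for a fixed mixing channel system with probing, free access and requests satisfying (A3), the achievable region of deadline traffic is within $1-\epsilon$ of a polyhedron with a polynomial description. This gives a truthful-in-expectation approximation scheme for bids submitted in advance. It also gives Bayesian truthful schemes for welfare and revenue when independent bids arrive online. The constants in our proofs are very large, so these are results about what polynomial-time auctions can achieve and not practical designs.

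Several problems remain open. First, the running time depends heavily on the number of channels and on the mixing rate, and we do not know whether it can be polynomial in them. Second, our method does not cover packets of unbounded length, or large requests that fill a constant fraction of their windows. Third, the online auction needs known request distributions and public arrival slots, and it gives no guarantee for adversarial arrivals.
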